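# Sharp Conditions and Rates for Training-Time Scaling in Gradual Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

How regular must a gradual transition be for the best training time per task to scale as $1/N$ with the number $N$ of tasks? Xu and Harish proved this law for linear regression along $C^3$ paths of constant rank, and showed that a fixed total budget loses $o(1/N)$ in learning progress. We find the sharp form of both statements. Our starting point is a two-sided, dimension-free estimate of progress by the quadratic variation of the zero-loss space, valid for every $N$ and every training time. The $1/N$ law holds for all constant-rank paths with a concave modulus of continuity $\omega$ if and only if $\omega(h)=o(\sqrt h)$. It nevertheless holds almost surely for every constant-rank Itô path, although overtraining need not erase progress on such paths. It also allows changes of rank, including along every analytic path that starts at maximal rank. For paths with a Lipschitz derivative, a fixed budget loses $O(N^{-2m/(2m-1)})$, where $2m$ is the order of the maximum of the limiting learning curve. This order is always finite, the loss is $O(N^{-2})$ in the nondegenerate case, and the exponent is optimal for every $m$.

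## 1 Introduction

A learner that follows a drifting data distribution must decide how long to train before moving to the next task. The decision arises in gradual domain adaptation (Kumar et al., 2020; Wang et al., 2022) and in continual learning (Evron et al., 2022). Appendix B discusses these connections.

Xu and Harish (2026) isolated it in overparameterized linear regression. They draw $N$ equally spaced tasks from a fixed path, run gradient flow for time $s$ on each, and measure the decrease in squared distance to the common solution set. Their main result, Theorem 2, assumes that the task Hessians form a $C^3$ path of constant rank. It shows that progress vanishes when the total time $Ns$ tends to zero or infinity, so the optimal time is $s_N^\star=\Theta(1/N)$. It also gives one total budget whose progress is within $o(1/N)$ of the optimum.

That proof differentiates the moving zero-loss space. It therefore excludes randomly drifting features, whose paths have no derivative, and features that fade out and return, which change the rank. It also leaves the rate inside $o(1/N)$ undetermined. Our question is: **Which transitions obey the $1/N$ law, and how much is lost by not retuning the total budget?**

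Theorem 1 shows that progress is comparable to the quadratic variation of the zero-loss space, measured at the lag over which training removes a residual. This gives necessary and sufficient conditions for overtraining to erase progress and for the $\tau^{-1}$ tail of the limiting curve.

Theorem 2 is the main result. It proves the $1/N$ law for three classes of paths, each of which contains all the paths of Xu and Harish. It also gives rates for the optimal budget and for the loss from keeping the budget fixed. One class consists of Itô processes and needs a different mechanism. Their large-budget progress can have a positive limit, and we show that some finite budget almost surely exceeds it.

Theorems 3 and 4 show that the regularity threshold and the exponents cannot be improved.

**Contributions.**

- We bound learning progress above and below by a quadratic variation, with constants that depend only on the condition number.
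- We prove that $o(\sqrt h)$ is the exact condition on a modulus of continuity that guarantees the $1/N$ law.
- We prove the law almost surely for constant-rank Itô paths, and for paths of changing rank whose zero-loss space has a continuous extension of bounded variation.
- We replace the $o(1/N)$ loss of a fixed budget by the optimal rate $O(N^{-2m/(2m-1)})$.

## 2 Problem Setup

We keep the model of Xu and Harish and drop its smoothness and rank assumptions.

### 2.1 A continuous family of regression tasks

Task $t\in[0,1]$ has loss $\frac12v^\top H(t)v$, where $v=w-w^\star\in\mathbb R^d$ is the error relative to a shared solution. Throughout, $H$ is a **continuous** path of symmetric positive-semidefinite matrices. Put
$$
L=\max_t\|H(t)\|,\qquad V(t)=\ker H(t),\qquad \mathcal K=\bigcap_tV(t).
$$
Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The initial error is a unit vector $v_0\in V(0)\setminus\mathcal K$. Thus it fits the first task, and
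$$
\bar\lambda:=\int_0^1v_0^\top H(t)v_0\,dt>0 .
$$

### 2.2 Sequential training and its continuum limit

Let $t_j=j/N$. Training for time $s\in[0,\infty]$ on each task gives
$$
v_j=e^{-sH(t_j)}v_{j-1},\qquad v_N=\Phi_{N,s}v_0,\qquad \mathcal P_{N,s}=1-\|v_N\|^2 .
$$
For $s=\infty$ the update is the orthogonal projection onto $V(t_j)$. We write $s_N^\star$ for any maximizer of the progress $\mathcal P_{N,s}$ on $[0,\infty]$. The **$1/N$ law** holds if there are constants $0<c<C<\infty$ such that all maximizers satisfy $c\le Ns_N^\star\le C$ for large $N$.

For a total budget $\tau<\infty$, define
$$
\dot x_\tau=-\tau H(t)x_\tau,\qquad x_\tau(0)=v_0,\qquad \mathcal P_\tau=1-\|x_\tau(1)\|^2 .
$$
The discrete process with $s=\tau/N$ solves the same equation with $H(\lceil Nt\rceil/N)$ in place of $H(t)$. All propagators are contractions, so Duhamel's formula gives
$$
\|\Phi_{N,\tau/N}v_0-x_\tau(1)\|\le\tau\epsilon_N,\qquad 
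\epsilon_N:=\int_0^1\|H(\lceil Nt\rceil/N)-H(t)\|\,dt\to0. \tag{1}
$$
It also shows that both endpoints are $L$-Lipschitz functions of $\tau$. For an $\alpha$-Hölder path, $\epsilon_N=O(N^{-\alpha})$.

### 2.3 Quadratic variation of the zero-loss space

In this subsection $H$ has constant rank. Let $k=\dim V(t)$, let $\mu>0$ be the smallest positive eigenvalue along the path, and put $\kappa=L/\mu$. Let $P(t)$ be the orthogonal projector onto $V(t)$, with $P(t)=P(0)$ for $t<0$. Write $Q=I-P$, $P_j=P(j/N)$ and $Q_j=I-P_j$.

The quadratic variation at lag $l\ge1$ is
$$
\mathrm{QV}(N,l)=\frac1l\sum_{j=1}^N\|P_j-P_{j-l}\|_F^2\le\frac{2kN}{l}.
$$
It averages the sums of squared increments over the $l$ subgrids of mesh $l/N$. The path has **vanishing quadratic variation** if $\mathrm{QV}(N,l)\to0$ whenever $l/N\to0$.

Projectors of equal rank satisfy
$$
\|P-P'\|_F^2=2\|(I-P)P'\|_F^2. \tag{2}
$$
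Since $Q(t)P(u)=H(t)^\dagger(H(t)-H(u))P(u)$, it follows that
$$
\|P(t)-P(u)\|_F\le\sqrt{2k}\,\mu^{-1}\|H(t)-H(u)\| .
$$
Hence the quadratic variation vanishes if $H$ has modulus of continuity $o(\sqrt h)$. It also vanishes if $H$ has finite $p$-variation for some $p<2$.

## 3 Training-Time Scaling without Smoothness

We begin with the size of progress at a given training time, and then locate the best training time.

### 3.1 Learning progress as quadratic variation

For a constant-rank path and $s\in(0,\infty]$, put $\rho=e^{-\mu s}$, $\delta=1-\rho$, and
$$
\mathcal V_{N,s}=\sum_{l\ge1}l\,\delta^2\rho^{\,l-1}\,\mathrm{QV}(N,l).
$$
The weights form a probability distribution on lags, with mean at most $2/\delta$. Let $\Pi_{N,s}$ and $\Pi_\tau$ be the sums of $\mathcal P_{N,s}$ and $\mathcal P_\tau$ as the initial error runs through an orthonormal basis of $V(0)$. These sums dominate the progress of every unit vector in $V(0)$.

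**Theorem 1 (Two-sided estimate of progress).** *If $H$ has constant rank, then for every $N$ and every $s\in(0,\infty]$,*
$$
\min\Big\{\frac12,\ \frac{\mathcal V_{N,s}}{72\kappa^2}\Big\}\ \le\ \Pi_{N,s}\ \le\ 8\kappa^3\,\mathcal V_{N,s}.
$$

**Proof sketch.** The quantity $\mathcal V_{N,s}$ measures the distance between $P_j$ and its exponential moving average. For the upper bound, we measure the residual against this average instead of the current projector. The leading terms in its recursion then cancel. For the lower bound, small progress forces the trained image of $V(0)$ to move slowly and to stay near $V(t_j)$. The moving average must then stay near $P_j$ as well. See Appendix A.1.

Define $\Delta(h)=\int_0^1\|P(t)-P(t-h)\|_F^2\,dt$.

**Corollary 1 (The overtraining regime).** *Let $H$ have constant rank.*

1. *$\Pi_{N,s_N}\to0$ for every sequence with $Ns_N\to\infty$ if and only if the path has vanishing quadratic variation.*
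2. *For $0<\gamma\le1$, $\Pi_\tau=O(\tau^{-\gamma})$ as $\tau\to\infty$ if and only if $\Delta(h)=O(h^{1+\gamma})$ as $h\downarrow0$.*
3. *$\mathcal P_\tau=\Theta(\tau^{-1})$ as $\tau\to\infty$ for every unit $v_0\in V(0)\setminus\mathcal K$ if and only if $P$ belongs to the Sobolev space $W^{1,2}$.*

### 3.2 Optimal per-task training time

We consider three classes of paths.

**(A) Vanishing quadratic variation.** The path has constant rank and vanishing quadratic variation.

**(B) Changing rank.** There is a continuous path $P$ of orthogonal projectors, of bounded variation, whose range equals $V(t)$ on a dense set of times that contains $0$.

**(C) Random drift.** The path is a sample of an Itô process $dH=J_0\,dt+\sum_aJ_a\,dW^a$ that is almost surely positive semidefinite and of constant rank. The coefficients are locally bounded and predictable in the augmented filtration of the finite-dimensional Brownian motion $W$. Both $H(0)$ and $v_0$ are deterministic.

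Class (B) contains every real-analytic path whose rank is maximal at $t=0$. Indeed, by Rellich's theorem, an analytic symmetric matrix path has analytic eigenvalues and eigenprojectors (Kato, 1976, Section II.6). Take $P$ to be the projector for the identically zero eigenvalue.

Class (C) contains $H=X^\top X$ whenever the design matrix $X(t)$ is an Itô process of full row rank with such coefficients. No nondegeneracy of the noise is required.

**Theorem 2 (Optimal per-task training time).** *Assume (A), (B) or (C). In case (C), the conclusions hold almost surely on the event $v_0\notin\mathcal K$.*

*(i) For all $\tau\ge0$,*
$$
\frac{2\bar\lambda\tau}{(1+L\tau)^2}\le\mathcal P_\tau\le2\bar\lambda\tau .
$$

*(ii) There is a number $\mathcal P_\infty<\sup_{\tau<\infty}\mathcal P_\tau$ such that*
$$
Ns_N\to\tau\in[0,\infty]\quad\Longrightarrow\quad\mathcal P_{N,s_N}\to\mathcal P_\tau .
$$
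*Under (A) or (B), $\mathcal P_\infty=0$. Under (C), $\mathcal P_\infty=1-\|z(1)\|^2$, where $z$ solves the Itô equation $dz=dP\,z$ with $z(0)=v_0$.*

*(iii) The maximizers of $\mathcal P_\tau$ form a nonempty finite set $\mathcal T\subset[1/(4L),\infty)$. At each of them, $\max\mathcal P-\mathcal P_\tau$ vanishes to a finite even order. Let $2m$ be the largest of these orders. The $1/N$ law holds, and every optimizer satisfies*
$$
\operatorname{dist}(Ns_N^\star,\mathcal T)=O\big(\epsilon_N^{1/(2m-1)}\big).
$$

*(iv) The budgets in $\mathcal T$ satisfy*
$$
0\le\mathcal P_{N,s_N^\star}-\max_{\tau\in\mathcal T}\mathcal P_{N,\tau/N}=O\big(\epsilon_N^{2m/(2m-1)}\big).
$$
*If $H$ has a Lipschitz derivative, then a single $\tau_\star\in\mathcal T$, independent of $N$, satisfies*
$$
0\le\mathcal P_{N,s_N^\star}-\mathcal P_{N,\tau_\star/N}=O\big(N^{-2m/(2m-1)}\big).
$$

Together with Corollary 1, this contains all four parts of Theorem 2 of Xu and Harish. On their own class of paths it improves $o(1/N)$ by a power of $N$, and gives $O(N^{-2})$ when the maxima are nondegenerate. If the maximum is unique and nondegenerate, a constant-rank $\alpha$-Hölder path with $\alpha>1/2$ already has loss $O(N^{-2\alpha})=o(1/N)$.

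**Proof idea.** Under (A), Corollary 1 excludes diverging budgets. Under (B), we bound progress by a double sum over increments of $P$, in which pairs of distant times are damped exponentially.

Under (C), diverging budgets can retain positive progress, so they must be excluded in another way. We show that $\sqrt\tau(\mathcal P_\tau-\mathcal P_\infty)$ converges stably in law to a conditionally centered Gaussian variable. On the event that the curve never exceeds $\mathcal P_\infty$, the conditional variance must be zero. A backward Gronwall argument then gives $\mathcal P_\infty=0$, which contradicts (i).

The rates use the fact that progress is an entire function of $\tau$, however rough the path is in $t$. The proofs are in Appendices A.3–A.5.

## 4 Scope of the Scaling Law

This section gives the matching negative results. Most of them use a rotating line in the plane. For a continuous angle $\theta$ with $\theta(0)=0$, let
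$$
H_\theta(t)=n(t)n(t)^\top,\qquad n(t)=(\cos\theta(t),\sin\theta(t))^\top,\qquad v_0=e_2 .
$$

### 4.1 A counterexample at the square-root threshold

Let $\omega$ be continuous, concave and nondecreasing on $[0,1]$, with $\omega(0)=0$. A path has modulus $\omega$ if $\|H(t)-H(u)\|\le C\omega(|t-u|)$ for some $C$.

**Theorem 3 (Exact regularity threshold).** *The $1/N$ law holds for all constant-rank paths with modulus $\omega$, and all unit $v_0\in V(0)\setminus\mathcal K$, if and only if $\omega(h)=o(\sqrt h)$ as $h\downarrow0$. If this condition fails, some path $H_\theta$ with modulus $\omega$ has $Ns_N^\star\to\infty$ for every choice of optimizers.*

In particular, Hölder continuity of order $\alpha$ guarantees the law exactly when $\alpha>1/2$.

**Proof idea.** By Theorem 1, an oscillation of amplitude $\sqrt h$ and period $2h$ produces a fixed amount of progress at budget $1/h$. It has little effect at bounded budgets. We add such oscillations at finer and finer scales, tuning each amplitude so that the best progress increases slightly. The limiting curve never attains its supremum. See Appendix A.6.

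For fractional Brownian drift, the endpoint $1/2$ is included.

**Corollary 2 (Fractional Brownian drift).** *Let $\theta$ be a standard fractional Brownian motion with Hurst index $\alpha\in(0,1)$. If $\alpha\ge1/2$, then $H_\theta$ almost surely obeys the $1/N$ law. If $\alpha<1/2$, then $Ns_N^\star\to\infty$ almost surely. At $\alpha=1/2$, the large-budget progress is $\mathcal P_\infty=1-e^{-1}$.*

### 4.2 The exact cost of a fixed budget

**Theorem 4 (Optimality of the exponent).** *For every $m\ge1$ there are a real-analytic constant-rank path and an initial error whose limiting curve has a unique maximum, of order $2m$, and for which every fixed $\tau\ge0$ satisfies*
$$
\liminf_{N\to\infty}N^{2m/(2m-1)}\big(\mathcal P_{N,s_N^\star}-\mathcal P_{N,\tau/N}\big)>0 .
$$

Thus each $C^3$ constant-rank path admits an exponent larger than one, but no exponent larger than one works for all of them. The construction in Appendix A.7 combines rotating lines with different curvatures.

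### 4.3 Limits on changes of rank

Smoothness of $H$ cannot replace continuity of the projector in (B). Let $\chi(t)=e^{-1/(t-1/2)^2}$ with $\chi(1/2)=0$. Take $H=\chi e_1e_1^\top$ on $[0,1/2]$, $H=\chi e_2e_2^\top$ on $[1/2,1]$, and $v_0=e_2$. This $C^\infty$ path loses rank at one point only. Yet
$$
\mathcal P_{N,s}=1-\exp\Big(-2s\sum_{t_j>1/2}\chi(t_j)\Big),
$$
so $s_N^\star=\infty$. The scalar path $H(t)=t$ has the same optimizer, which shows that the requirement at $t=0$ cannot be dropped either.

## 5 Discussion

The $1/N$ law has two different causes. When the quadratic variation vanishes, long training follows the zero-loss space without shortening the error. Under diffusive drift, long training does shorten the error, but fluctuations of the learning curve make some finite budget better.

Our results concern the distance criterion in linear regression, and do not extend the paired theorem of Xu and Harish for nonlinear models. Theorem 3 characterizes regularity classes rather than individual paths. We have not optimized the powers of $\kappa$ in Theorem 1, and the distribution of the optimal budget under random drift remains open.

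## References

- B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automat. Control*, 22:83–88, 1977.
- J. E. Avron, M. Fraas, G. M. Graf and P. Grech. Adiabatic theorems for generators of contracting evolutions. *Comm. Math. Phys.*, 314:163–191, 2012.
- J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
- R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- J. Jacod. On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités XXXI*, 232–246, 1997.
- G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry and I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.
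- G. Karpel and D. Soudry. Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804, 2026.
- T. Kato. *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
- A. Kumar, T. Ma and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.
- K. Misumi. Stochastic parallel transport along Markov processes: I. General theory. arXiv:2611.11134, 2026.
- M. M. Sondhi and D. Mitra. New results on the performance of a well-known class of adaptive filters. *Proc. IEEE*, 64:1583–1597, 1976.
- H. Wang, B. Li and H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*, 2022.
- Z. Xu and K. Harish. Optimal training-time scaling in gradual adaptation. arXiv:2608.04927, 2026.

## Appendix A. Proofs and Technical Details

**Relation to existing tools.** The continuum curve, the compactness argument that localizes optimizers, and the expansion (13) with its tie-breaking rule come from Xu and Harish. We reprove (13) under weaker smoothness. The lower bound in Theorem 2(i) is the classical persistent-excitation estimate (Sondhi and Mitra, 1976; Anderson, 1977).

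The comparison with a moving average in Theorem 1 parallels the equivalence between $K$-functionals and moduli of smoothness (DeVore and Lorentz, 1993). Deducing rates from a growth condition at an optimum is standard (Bonnans and Shapiro, 2000). Appendix A.4 uses the stable limit theorem of Jacod (1997), which is stated there.

### A.1 Proof of Theorem 1

For a sequence of matrices, write $\|Y\|_{\ell^2}^2=\sum_{j=1}^N\|Y_j\|_F^2$. For nonnegative scalar sequences, Young's convolution inequality gives
$$
y_0=0,\quad y_j\le\rho y_{j-1}+\delta u_j\quad\Longrightarrow\quad\|y\|_{\ell^2}\le\|u\|_{\ell^2}. \tag{3}
$$

**The moving average.** Let $A_j=P_0$ for $j\le0$, and define
$$
A_j=\rho A_{j-1}+\delta P_j,\qquad D_j=P_j-A_{j-1}.
$$
Then $A_j=A_{j-1}+\delta D_j=P_j-\rho D_j$ and $A_{j-1}=\sum_{l\ge1}\delta\rho^{l-1}P_{j-l}$. With $\nu_j=k-\|A_j\|_F^2\ge0$, expanding squares gives
$$
\sum_{l\ge1}\delta\rho^{l-1}\|P_j-P_{j-l}\|_F^2=\|D_j\|_F^2+\nu_{j-1},\qquad 
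\nu_j=\rho\nu_{j-1}+\rho\delta\|D_j\|_F^2 .
$$
Since $\nu_0=0$, the second identity gives $\sum_{j=1}^N\nu_{j-1}\le\|D\|_{\ell^2}^2$. Multiply the first by $\delta$ and sum over $j$ to obtain
$$
\delta\|D\|_{\ell^2}^2\le\mathcal V_{N,s}\le2\delta\|D\|_{\ell^2}^2. \tag{4}
$$

**The visible error.** Let the columns of $X_0\in\mathbb R^{d\times k}$ be an orthonormal basis of $V(0)$. Put
$$
T_j=e^{-sH(t_j)},\qquad X_j=T_jX_{j-1},\qquad U_j=Q_jX_{j-1}.
$$
Since $1-\rho^\kappa\le\kappa\delta$, we have $\delta Q_j\preceq I-T_j\preceq\kappa\delta Q_j$. Telescoping gives $\Pi_{N,s}=\sum_j\operatorname{tr}\big(U_j^\top(I-T_j^2)U_j\big)$. Therefore
$$
\delta\|U\|_{\ell^2}^2\le\Pi_{N,s}\le2\kappa\delta\|U\|_{\ell^2}^2. \tag{5}
$$
It remains to compare $U$ with $D$.

**Upper bound.** Put $R_j=(I-A_j)X_j$, so that $R_0=0$ and $U_j=R_{j-1}-D_jX_{j-1}$. The matrix $\widetilde T_j=T_jQ_j+\rho P_j$ satisfies $\|\widetilde T_j\|\le\rho$ and $\|\rho I-\widetilde T_j\|\le(\kappa-1)\delta$. Since $I-A_j=Q_j+\rho D_j$,
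$$
\begin{aligned}
R_j&=\widetilde T_jU_j+\rho D_jX_j\\
&=\widetilde T_jR_{j-1}+(\rho I-\widetilde T_j)D_jX_{j-1}+\rho D_j(X_j-X_{j-1}).
\end{aligned}
$$
Using $\|X_{j-1}\|\le1$ and $\|X_j-X_{j-1}\|\le\kappa\delta$, we get
$$
\|R_j\|_F\le\rho\|R_{j-1}\|_F+(2\kappa-1)\delta\|D_j\|_F .
$$
By (3), $\|U\|_{\ell^2}\le\|R\|_{\ell^2}+\|D\|_{\ell^2}\le2\kappa\|D\|_{\ell^2}$. Equations (4) and (5) give $\Pi_{N,s}\le8\kappa^3\mathcal V_{N,s}$.

**Lower bound.** Assume $\Pi_{N,s}\le1/2$. The matrix $I-X_j^\top X_j$ is positive semidefinite with trace at most $1/2$, so $X_j^\top X_j\succeq I/2$. The orthogonal projector $E_j$ onto the range of $X_j$ therefore has rank $k$ and satisfies $E_j\preceq2X_jX_j^\top$. By (2),
$$
\|P_j-E_{j-1}\|_F\le2\|U_j\|_F,
$$
$$
\|E_j-E_{j-1}\|_F\le2\|(I-E_{j-1})X_j\|_F\le2\|X_j-X_{j-1}\|_F\le2\kappa\delta\|U_j\|_F .
$$
Now $E_0=A_0$ and
$$
E_j-A_j=\rho(E_{j-1}-A_{j-1})+(E_j-E_{j-1})+\delta(E_{j-1}-P_j).
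$$
Hence (3) gives $\|E-A\|_{\ell^2}\le(2\kappa+2)\|U\|_{\ell^2}$. Writing $D_j=(P_j-E_{j-1})+(E_{j-1}-A_{j-1})$, we obtain $\|D\|_{\ell^2}\le6\kappa\|U\|_{\ell^2}$. Equations (4) and (5) give $\mathcal V_{N,s}\le72\kappa^2\Pi_{N,s}$. ∎

### A.2 Proof of Corollary 1

**Part 1.** For $r>0$, Markov's inequality bounds the total weight of the lags $l>rN$ by $2/(rN\delta)$. Thus
$$
\mathcal V_{N,s}\le\sup_{l\le rN}\mathrm{QV}(N,l)+\frac{4k}{r^2N\delta}.
$$
We have $\delta\ge(1-e^{-\mu})\min\{s,1\}$, so $Ns_N\to\infty$ implies $N\delta\to\infty$. Letting $N\to\infty$ and then $r\downarrow0$ proves sufficiency.

For necessity, fix $l$ and choose $s=s(l)$ so that $\delta=1/l$. Then $s(l)\ge1/(\mu l)$. With $D_i=0$ for $i\le0$,
$$
P_j-P_{j-l}=\rho D_j-\rho D_{j-l}+\delta\sum_{i=j-l+1}^jD_i .
$$
Hence $\mathrm{QV}(N,l)\le9\delta\|D\|_{\ell^2}^2\le9\mathcal V_{N,s(l)}$, and Theorem 1 gives
$$
\Pi_{N,s(l)}\ge\min\Big\{\frac12,\frac{\mathrm{QV}(N,l)}{648\kappa^2}\Big\}. \tag{6}
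$$
If the quadratic variation does not vanish, the right side stays bounded below along a sequence with $l/N\to0$. Along that sequence $Ns(l)\to\infty$.

**Parts 2 and 3.** Let $N\to\infty$ in the upper bound of Theorem 1 with $s=\tau/N$, and in (6) with $l=\lceil hN\rceil$. Since $P$ is bounded and uniformly continuous, the Riemann sums converge, and
$$
\Pi_\tau\le8\kappa^3(\mu\tau)^2\int_0^\infty e^{-\mu\tau h}\Delta(h)\,dh,\qquad
\Pi_{1/(\mu h)}\ge\min\Big\{\frac12,\frac{\Delta(h)}{648\kappa^2h}\Big\}. \tag{7}
$$
As $\Delta\le2k$, these inequalities prove part 2. By the difference-quotient characterization of Sobolev spaces, $\Delta(h)=O(h^2)$ is equivalent to $P\in W^{1,2}$. Part 3 now follows from part 2 and the lower bound in Lemma 1 below. ∎

### A.3 Finite budgets and paths of changing rank

**Lemma 1.** *The bounds in Theorem 2(i) hold for every continuous path.*

*Proof.* Write $x=x_\tau$ with $\tau>0$, and let $J=\big(\int_0^1x^\top Hx\,dt\big)^{1/2}$. Differentiating $\|x\|^2$ gives $\mathcal P_\tau=2\tau J^2$. By Cauchy–Schwarz,
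$$
0\le\tfrac12\|x(1)-v_0\|^2=-\tau\int_0^1(x-v_0)^\top Hx\,dt\le\tau\big(\sqrt{\bar\lambda}\,J-J^2\big),
$$
so $J^2\le\bar\lambda$. Also $\|x(t)-v_0\|\le\tau\sqrt L\,J$. The triangle inequality for $H^{1/2}v_0$ in $L^2[0,1]$ then gives $\sqrt{\bar\lambda}\le(1+L\tau)J$. ∎

**Lemma 2.** *Under (B), $Ns_N\to\infty$ implies $\mathcal P_{N,s_N}\to0$.*

*Proof.* Let $P$ be the projector in (B), let $k$ be its rank, and put $Q=I-P$. By continuity, $H(t)P(t)=0$ for all $t$. The smallest eigenvalue $\mu(t)$ of $H(t)$ on the range of $Q(t)$ is therefore the $(k+1)$-th smallest eigenvalue of $H(t)$. It is continuous, and positive on a dense set.

Put $\rho_j=e^{-s\mu(t_j)}$, with $\infty\cdot0=0$. Let $d_j=\|P_j-P_{j-1}\|$ and $r_j=\|Q_jv_j\|$. Then $r_0=0$ and
$$
\|Q_jv_{j-1}\|\le r_{j-1}+d_j,\qquad r_j\le\rho_j(r_{j-1}+d_j).
$$
Task $j$ reduces the squared error by $\|Q_jv_{j-1}\|^2-r_j^2\le r_{j-1}^2-r_j^2+2d_jr_{j-1}+d_j^2$. Summing gives
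$$
\mathcal P_{N,s}\le\sum_jd_j^2+2\sum_{i<j}d_id_j\,\rho_i\cdots\rho_{j-1}.
$$

Let $\ell(h)$ be the largest variation of $P$ on an interval of length at most $h$. Since $P$ is continuous and of bounded variation, $\ell(h)\to0$ as $h\downarrow0$. Fix $h\in(0,1)$ and put $c_h=\frac12\min_{0\le u\le1-h}\int_u^{u+h}\mu(t)\,dt>0$. For large $N$, $j-i>hN$ implies $\sum_{l=i}^{j-1}\mu(t_l)\ge c_hN$. Splitting the double sum at this distance gives
$$
\mathcal P_{N,s}\le2\ell(1)\,\ell(h+1/N)+\ell(1)^2e^{-c_hNs}.
$$
Let $N\to\infty$ with $s=s_N$, and then $h\downarrow0$. ∎

Corollary 1(1) and these two lemmas prove Theorem 2(i), and prove (ii) under (A) and (B).

### A.4 Itô paths

We now prove Theorem 2(ii) under (C). Stop $H$ so that its coefficients are bounded and its positive eigenvalues stay in a deterministic interval $[\mu,L]\subset(0,\infty)$. The stopped path agrees with the original one on an event of probability arbitrarily close to one, so it suffices to treat it. Constants below may depend on these bounds, but not on $N$, $s$ or $\tau$.

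The Riesz formula $P=\frac1{2\pi i}\oint_{|\zeta|=\mu/2}(\zeta-H)^{-1}d\zeta$ expresses $P$ as a smooth function of $H$. By Itô's formula,
$$
dP=b\,dt+\sum_a\sigma_a\,dW^a
$$
with bounded symmetric coefficients. Put $\Omega=\sum_a\sigma_a^2$. Differentiating $P^2=P$ gives, almost surely and for almost every $t$,
$$
\sigma_aP=Q\sigma_a,\qquad \Omega P=P\Omega,\qquad PbP=-P\Omega P. \tag{8}
$$
Let $dZ=dP\,Z$ with $Z_0=I$, so that $z(t)=Z_tv_0$. The matrix $Z_t$ is invertible, with $dZ^{-1}=Z^{-1}(-dP+\Omega\,dt)$. Both $Z$ and $Z^{-1}$ are continuous and have bounded moments of all orders.

**Lemma 3 (Large-budget limit).** *For each even $r\ge4$,*
$$
\sup_t\big(\|Q(t)x_\tau(t)\|_{L^r}+\|x_\tau(t)-z(t)\|_{L^r}\big)\le C_r\tau^{-1/2}. \tag{9}
$$
*Moreover, on one event of probability one, $\Phi_{N,s_N}v_0\to z(1)$ for all sequences with $Ns_N\to\infty$.*

*Proof.* **Moments.** Put $h=1/N$, $q_j=Q_jv_j$ and $\xi_j=-(P_j-P_{j-1})v_{j-1}$. Then $q_0=0$ and $\|q_j\|\le\rho\|q_{j-1}+\xi_j\|$. Given the past at $t_{j-1}$, the increment $\xi_j$ has mean $O(h)$, second moment $O(h)$ and $r$-th moment $O(h^{r/2})$. We use Taylor's inequality
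$$
\|q+\xi\|^r\le\|q\|^r+r\|q\|^{r-2}q^\top\xi+C_r\big(\|q\|^{r-2}\|\xi\|^2+\|\xi\|^r\big).
$$
Since $\|q_{j-1}\|\le1$, the moments $\phi_j=\mathbb E\|q_j\|^r$ satisfy
$$
\phi_j\le\rho\big(\phi_{j-1}+Ch\phi_{j-1}^{1-2/r}+Ch^{r/2}\big)\le(1-\delta/2)\phi_{j-1}+C'\delta(h/\delta)^{r/2}.
$$
The second step is Young's inequality. Hence $\|q_j\|_{L^r}\le C(N\delta)^{-1/2}$.

Let $\tilde v(t)=v_{\lfloor Nt\rfloor}$. The last bound and $\|P(t)-P_{\lfloor Nt\rfloor}\|_{L^r}\le C\sqrt h$ give $\|Q(t)\tilde v(t)\|_{L^r}\le C(N\delta)^{-1/2}$. Since $P_jv_j=P_jv_{j-1}$, we have $P(t)\tilde v(t)=v_0+\int_0^tdP\,\tilde v$. Therefore
$$
\tilde v(t)-z(t)=Q(t)\tilde v(t)+\int_0^tdP\,(\tilde v-z).
$$
The Burkholder–Davis–Gundy and Gronwall inequalities yield
$$
\sup_t\|\tilde v(t)-z(t)\|_{L^r}\le C(N\delta)^{-1/2}. \tag{10}
$$
Take $s=\tau/N$ and let $N\to\infty$. Then $\tilde v(t)\to x_\tau(t)$ and $N\delta\to\mu\tau$, so Fatou's lemma gives (9).

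**Almost sure convergence.** By (9) with $r=6$, the sum $\sum_i\|x_{\sqrt i}(1)-z(1)\|^6$ has finite expectation. The gaps between the points $\sqrt i$ tend to zero, and $x_\tau(1)$ is Lipschitz in $\tau$. Thus $x_\tau(1)\to z(1)$ almost surely as $\tau\to\infty$. For the discrete process we split the values of $\tau=Ns$ into three ranges.

- For $\tau\le N^{1/4}$, use (1). The path is almost surely $1/3$-Hölder by Kolmogorov's criterion, so $\tau\epsilon_N\to0$ uniformly in this range.
- For $N^{1/4}\le\tau\le N^2$, use the points $\sqrt i$ in this interval. There are at most $N^4$ of them, and each has $N\delta\ge cN^{1/4}$. By (10) with $r=48$, the maximum of $\|\Phi_{N,\tau/N}v_0-z(1)\|^{48}$ over these points has expectation $O(N^{-2})$. It therefore tends to zero almost surely. Every $\tau$ in the range is within $N^{-1/4}$ of such a point, so the Lipschitz bound makes the convergence uniform.
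- For $\tau\ge N^2$, including $s=\infty$, use $\|\Phi_{N,s}-\Phi_{N,N}\|\le Ne^{-\mu N}$.

These three estimates prove the last claim. ∎

It remains to show that some finite budget beats $\mathcal P_\infty=1-\|z(1)\|^2$. We need two tools.

*Averaging.* Let $g_\tau$ be measurable vector or matrix processes with $\sup_\tau\mathbb E\int_0^1\|g_\tau\|^2dt<\infty$. Suppose that $\int_0^tg_\tau\to0$ in probability for each $t$. Then $\int_0^t\langle F,g_\tau\rangle\to0$ in probability for every measurable process $F$ with paths in $L^2[0,1]$. This is immediate when $F$ is constant on dyadic intervals. The general case follows from Cauchy–Schwarz, because the dyadic averages of $F$ converge to $F$ in $L^2[0,1]$ almost surely and the norms $\|g_\tau\|_{L^2[0,1]}$ are tight.

*Stable limit theorem* (Jacod, 1997, Theorem 2-1, for a Brownian filtration). Let $M^n$ be vector-valued continuous local martingales starting at zero. Suppose that $\langle M^n,W^a\rangle_t\to0$ and $\langle M^n\rangle_t\to\Gamma_t$ in probability for all $t$ and $a$, where $\Gamma$ is continuous. Then for every random vector $\zeta$ on the original space, $(M^n_1,\zeta)$ converges in law to $(\Gamma_1^{1/2}\xi,\zeta)$. Here $\xi$ is an independent standard Gaussian vector.

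**Lemma 4 (A finite budget exceeds the limit).** *Almost surely on $\{v_0\notin\mathcal K\}$, there is a finite $\tau$ with $\mathcal P_\tau>\mathcal P_\infty$.*

*Proof.* Let $\tau\to\infty$ through the integers, and write $x=x_\tau$, $p=Px$ and $q=Qx$. Since $P\dot x=0$,
$$
dp=dP\,(p+q),\qquad dq=-\tau Hq\,dt-dP\,x .
$$
Itô's formula for $Z^{-1}p$ gives
$$
\sqrt\tau\,Z_1^{-1}\big(p(1)-z(1)\big)=M_1^\tau+\sqrt\tau\int_0^1Z^{-1}(b-\Omega)q\,dt, \tag{11}
$$
where $M_t^\tau=\sqrt\tau\sum_a\int_0^tZ^{-1}\sigma_aq\,dW^a$.

**Step 1. Terms linear in $q$ vanish.** The process $g_\tau=\sqrt\tau Hq=-\dot x/\sqrt\tau$ is bounded in $L^2$ by (9), and $\|\int_0^tg_\tau\|\le2/\sqrt\tau$. Also $\sqrt\tau\,q=H^\dagger g_\tau$ with $\|H^\dagger\|\le1/\mu$. By averaging, the last term of (11) and the brackets $\langle M^\tau,W^a\rangle_t$ tend to zero in probability.

**Step 2. Terms quadratic in $q$ converge.** Now take
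$$
g_\tau=\tau(Hqq^\top+qq^\top H)-\sum_a\sigma_azz^\top\sigma_a .
$$
It is bounded in $L^2$ by (9). Itô's formula for $qq^\top$ gives
$$
\int_0^tg_\tau\,du=-q(t)q(t)^\top-\int_0^t\big(dP\,xq^\top+qx^\top dP\big)+\int_0^t\sum_a\sigma_a(xx^\top-zz^\top)\sigma_a\,du .
$$
Each term tends to zero in $L^1$ by (9). Define the uniformly bounded linear maps $\Lambda_t$ and the matrices $\Xi_t$ by
$$
\Lambda_t(Y)=\int_0^\infty e^{-uH(t)}Q(t)YQ(t)e^{-uH(t)}\,du,\qquad 
\Xi_t=\Lambda_t\Big(\sum_a\sigma_azz^\top\sigma_a\Big).
$$
Then $\tau qq^\top-\Xi_t=\Lambda_t(g_\tau)$. By averaging,
$$
\langle M^\tau\rangle_t\longrightarrow\Gamma_t:=\sum_a\int_0^tZ^{-1}\sigma_a\,\Xi\,\sigma_aZ^{-\top}du
\quad\text{in probability.}
$$

**Step 3. A one-sided curve has no Gaussian fluctuation.** We have
$$
\mathcal P_\infty-\mathcal P_\tau=2z(1)^\top\big(p(1)-z(1)\big)+\|p(1)-z(1)\|^2+\|q(1)\|^2 .
$$
The last two terms are $O(1/\tau)$ in $L^1$. Let $\mathcal E$ be the event that $\mathcal P_\tau\le\mathcal P_\infty$ for all finite $\tau$. By (11) and the stable limit theorem,
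$$
\mathbf 1_{\mathcal E}\sqrt\tau\,(\mathcal P_\infty-\mathcal P_\tau)\ \Longrightarrow\ 2\cdot\mathbf 1_{\mathcal E}\,z(1)^\top Z_1\Gamma_1^{1/2}\xi .
$$
The left side is nonnegative and the right side has a symmetric law. The limit is therefore zero, so $z(1)^\top Z_1\Gamma_1Z_1^\top z(1)=0$ almost surely on $\mathcal E$.

Put $y_t=Z_t^{-\top}Z_1^\top z(1)$. The last equality says that $(\sigma_ay)^\top\Xi\,(\sigma_ay)=0$ for every $a$ and almost every $t$. By (9) and continuity, $Qz=0$ at all times, so $Q\sigma_az=\sigma_az$ by (8). Thus for any vector $w$,
$$
w^\top\Xi w=\sum_a\int_0^\infty\big(w^\top e^{-uH}\sigma_az\big)^2du .
$$
If this is zero, continuity at $u=0$ gives $w^\top\sigma_az=0$ for each $a$. Taking $w=\sigma_ay$ and summing over $a$, we find that almost surely on $\mathcal E$,
$$
y_t^\top\Omega_t\,z(t)=0\quad\text{for almost every }t. \tag{12}
$$

**Step 4. No fluctuation implies no limiting progress.** Let $X_0$ be as in Appendix A.1, and write $v_0=X_0c$. Define
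$$
Y_t=Z_tX_0,\qquad S_t=Y_t^\top Y_t,\qquad G_t=Y_t^\top\Omega_tY_t\succeq0 .
$$
Applying (9) to each column of $X_0$ gives $QY=0$. Since $Z_t$ is invertible, $Y_t$ has range $V(t)$, so $S_t$ is invertible and $P=YS^{-1}Y^\top$. By (8),
$$
dS=Y^\top(2\,dP+\Omega\,dt)Y=-G\,dt .
$$
In particular $\mathcal P_\infty=\int_0^1c^\top G_tc\,dt$.

We have $Y_t^\top y_t=S_1c$ and $\Omega z=P\Omega z$. Hence (12) becomes $(S_t^{-1}S_1c)^\top G_tc=0$. Put
$$
e_t=S_t^{-1}S_1c-c=-S_t^{-1}\int_t^1G_uc\,du .
$$
Then $c^\top G_tc=-e_t^\top G_tc$. Combining this with $\|G_tc\|^2\le\|G_t\|\,c^\top G_tc$ gives, for almost every $t$,
$$
\|G_tc\|\le\|G_t\|\,\|S_t^{-1}\|\int_t^1\|G_uc\|\,du .
$$
The prefactor is bounded on each sample path. Gronwall's inequality, run backward from $t=1$, gives $G_tc=0$ almost everywhere. Thus $\mathcal P_\infty=0$ almost surely on $\mathcal E$.

On $\{v_0\notin\mathcal K\}$, Lemma 1 gives $\mathcal P_1>0$. So $\mathcal E\cap\{v_0\notin\mathcal K\}$ has probability zero. ∎

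Lemmas 3 and 4, together with (1), prove Theorem 2(ii) under (C).

### A.5 Proof of Theorem 2(iii) and (iv)

The argument is pathwise and uses only (i) and (ii). Write $f(\tau)=\mathcal P_\tau$, $f_N(\tau)=\mathcal P_{N,\tau/N}$ and $\tau_N=Ns_N^\star$.

**The set of maximizers.** Given $\tau_i'\to\infty$, choose increasing $N_i$ with $\tau_i'\epsilon_{N_i}\to0$. Then (1) and (ii) give $f(\tau_i')\to\mathcal P_\infty<\sup f$. Hence $\mathcal T$ is nonempty and compact. For $\tau\in\mathcal T$, part (i) gives $2\bar\lambda\tau\ge f(\tau)\ge f(1/L)\ge\bar\lambda/(2L)$, so $\tau\ge1/(4L)$.

The Dyson series for $x_\tau(1)$ converges for all complex $\tau$. Thus $f(\tau)=1-x_\tau(1)^\top x_\tau(1)$ is entire, and so is $f_N$. By (i), $f$ is not constant. Therefore $\mathcal T$ is finite, each maximum has finite even order, and near $\mathcal T$,
$$
|f'(\tau)|\ge c\operatorname{dist}(\tau,\mathcal T)^{2m-1}.
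$$

**Rates.** If $\tau_N\to\tau\in[0,\infty]$ along a subsequence, optimality and (ii) give $\mathcal P_\tau\ge\sup f$. Hence $\tau\in\mathcal T$. This proves $\operatorname{dist}(\tau_N,\mathcal T)\to0$ for every choice of optimizers, and so proves the $1/N$ law.

For complex $\tau$, the propagators have norm at most $e^{L|\tau|}$. Duhamel's formula gives $f_N-f=O(\epsilon_N)$ on bounded subsets of $\mathbb C$. By Cauchy's estimate, also $f_N'-f'=O(\epsilon_N)$. Since $f_N'(\tau_N)=0$, the nearest point $\hat\tau_N\in\mathcal T$ satisfies $|\tau_N-\hat\tau_N|^{2m-1}=O(\epsilon_N)$. This proves (iii). Using $f(\tau_N)\le f(\hat\tau_N)$,
$$
f_N(\tau_N)-f_N(\hat\tau_N)\le(f_N-f)(\tau_N)-(f_N-f)(\hat\tau_N)\le C\epsilon_N|\tau_N-\hat\tau_N| .
$$
This is the first claim of (iv).

**A single budget.** Suppose $H'$ is Lipschitz, so that $\epsilon_N=O(1/N)$. Extend $H$ past $t=1$ by its tangent line. Let $\Psi(t,u)$ be the propagator of $\dot x=-\tau Hx$, and put $h=1/N$. The integral of $H$ over $[t_j-h/2,t_j+h/2]$ is $hH(t_j)+O(h^3)$. The Dyson series therefore gives
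$$
\Psi(t_j+h/2,\,t_j-h/2)=e^{-\tau hH(t_j)}+O(h^3).
$$
Multiplying these estimates gives $\Phi_{N,\tau/N}=\Psi(1+h/2,h/2)+O(h^2)$. Since $H(0)v_0=0$, we have $\Psi(0,h/2)v_0=v_0+O(h^2)$. Hence $\Phi_{N,\tau/N}v_0=\big(I-\frac{\tau h}2H(1)\big)x_\tau(1)+O(h^2)$, and
$$
f_N(\tau)=f(\tau)+\frac{\beta(\tau)}N+O(N^{-2}),\qquad \beta(\tau)=\tau\,x_\tau(1)^\top H(1)x_\tau(1). \tag{13}
$$
All remainders are uniform on bounded subsets of $\mathbb C$. Choose $\tau_\star$ to maximize $\beta$ on $\mathcal T$. Then $\max_{\mathcal T}f_N\le f_N(\tau_\star)+O(N^{-2})$. Since $2m/(2m-1)\le2$, the second claim of (iv) follows from the first. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** If $\omega(h)=o(\sqrt h)$, then (A) holds by Section 2.3, and Theorem 2 applies. Otherwise there are $c>0$ and a set $\mathcal H\subset(0,1)$, accumulating at zero, on which $\omega(h)\ge c\sqrt h$.

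Let $f_\theta$ be the limiting curve of $H_\theta$, and put $M(\theta)=\sup_\tau f_\theta(\tau)$. For these paths $k=\mu=\kappa=1$ and $\|P(t)-P(u)\|_F^2=2\sin^2(\theta(t)-\theta(u))$. Duhamel's formula gives
$$
|f_\theta(\tau)-f_\vartheta(\tau)|\le2\tau\|\theta-\vartheta\|_\infty. \tag{14}
$$
For smooth $\theta$, (7) gives $f_\theta(\tau)\le C\|\theta'\|_\infty^2/\tau$. Thus $M$ is attained on smooth angles and is continuous in the $C^1$ norm.

**Step 1. One oscillation gives a fixed amount of progress.** Let $\psi_h(t)=\sqrt h\sin(\pi t/h)$, and fix a smooth $\theta$. For $t\ge h$, the increment of $\theta+\psi_h$ over $[t-h,t]$ is $2\psi_h(t)+O(h)$. The times $t<h$ contribute $O(h^2)$ to $\Delta(h)$. Hence the path with angle $\theta+\psi_h$ has $\Delta(h)/h\to4$ as $h\downarrow0$. By (7),
$$
M(\theta+\psi_h)\ge c_0:=1/200\quad\text{for all sufficiently small }h .
$$

**Step 2. Add oscillations inductively.** Start with $\theta_0=0$ and $h_0=1$. Suppose $\theta_n$ is smooth and $M(\theta_n)=c_0(1-2^{-n})$. Choose $K_n\ge n$ so that this maximum is attained in $[0,K_n]$. Choose $h_{n+1}\in\mathcal H$ so small that
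$$
h_{n+1}\le h_n/4,\qquad 4K_n\sqrt{h_{n+1}}\le c_02^{-n-1},\qquad M(\theta_n+\psi_{h_{n+1}})\ge c_0 .
$$
By the intermediate value theorem, some $a_{n+1}\in[0,1]$ makes $\theta_{n+1}=\theta_n+a_{n+1}\psi_{h_{n+1}}$ satisfy $M(\theta_{n+1})=c_0(1-2^{-n-1})$.

**Step 3. The limit has no optimal budget.** The uniform limit $\theta$ satisfies $\|\theta-\theta_n\|_\infty\le2\sqrt{h_{n+1}}$. By (14), $|f_\theta-f_{\theta_n}|\le c_02^{-n-1}$ on $[0,K_n]$. It follows that $f_\theta(\tau)<c_0$ for every finite $\tau$, while $\sup f_\theta=c_0$. In particular $v_0\notin\mathcal K$. By (1), any finite accumulation point of $Ns_N^\star$ would maximize $f_\theta$. Hence $Ns_N^\star\to\infty$.

**Step 4. The limit has modulus $\omega$.** For $r=|t-u|>0$,
$$
\|H_\theta(t)-H_\theta(u)\|\le|\theta(t)-\theta(u)|\le\sum_{n\ge1:\,h_n\le r}2\sqrt{h_n}+\sum_{n\ge1:\,h_n>r}\frac{\pi r}{\sqrt{h_n}} .
$$
Each sum is at most twice its largest term. If $h_n\le r$, then $\sqrt{h_n}\le\omega(r)/c$ by monotonicity. If $h_n>r$, then $r/\sqrt{h_n}\le r\omega(h_n)/(ch_n)\le\omega(r)/c$ by concavity. The total is at most $(4+2\pi)\omega(r)/c$. ∎

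**Proof of Corollary 2.** Almost surely $\theta$ is not constant, so $v_0\notin\mathcal K$. For $\alpha>1/2$, its paths are Hölder of some order above $1/2$, and (A) holds. For $\alpha=1/2$, (C) holds with $\Omega=I$. Step 4 of Lemma 4 then gives $\dot S=-S$, so $\mathcal P_\infty=1-e^{-1}$.

Let $\alpha<1/2$, and put $d_j=\theta(t_j)-\theta(t_{j-1})$. The correlations of fractional Gaussian noise are square summable. Hence $N^{2\alpha-1}\sum_jd_j^2$ has mean one and variance $O(1/N)$. It is a Gaussian quadratic form, so its fourth central moment is $O(N^{-2})$. By Borel–Cantelli it tends to one almost surely, and thus $\sum_jd_j^2\to\infty$. For large $N$ all $|d_j|\le\pi/2$, so
$$
1-\mathcal P_{N,\infty}=\prod_j\cos^2d_j\le e^{-\sum_jd_j^2}\to0 .
$$
The optimal progress therefore tends to one. Since $\mathcal P_{N,s}\le1-e^{-2Ns}$, this forces $Ns_N^\star\to\infty$. ∎

### A.7 Proof of Theorem 4

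Let $H_0$ be the planar path with $\theta(t)=t$. Let $f_0$ be its limiting curve and $\beta_0$ its correction in (13). By Lemma 1 and (7), the smooth positive function $K(u)=f_0(e^u)$ is $O(e^{-|u|})$. The entire function $\beta_0'$ has isolated zeros, because $\beta_0'(0)=\sin^21\ne0$.

**Step 1. Approximate a prescribed profile.** Choose $w\in C_c^\infty(\mathbb R)$ with $w(u)=1-u^{2m}$ on $[-\frac12,\frac12]$ and $0\le w<1$ away from zero. Let $\chi$ be a smooth cutoff supported in $[-\frac12,\frac12]$ and equal to one near zero. Put $w_i(u)=\chi(u)u^i/i!$ for $1\le i\le2m-1$. We use the norm
$$
\|g\|_*=\sup_{\mathbb R}|g|+\|g\|_{C^{2m}[-1/2,1/2]} .
$$

Fix $\varepsilon>0$. For small $\eta>0$, convolution with the probability density proportional to $K(\cdot/\eta)$ changes each of $w,w_1,\dots,w_{2m-1}$ by at most $\varepsilon$ in this norm. Fix such an $\eta$, and replace the convolution by a fine Riemann sum over their supports:
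$$
\mathcal Sg(u)=\sum_{j=1}^nc_j\,g(y_j)\,K\big((u-y_j)/\eta\big),\qquad c_j>0 .
$$
The Riemann sums converge in $\|\cdot\|_*$, because $K$ is smooth, bounded and uniformly continuous. So we can arrange $\|\mathcal Sg-g\|_*\le2\varepsilon$ for these $2m$ functions. We choose the nodes so that $\lambda_j=e^{-y_j/\eta}$ satisfies $\beta_0'(\lambda_j)\ne0$.

**Step 2. Make the order of the maximum exact.** Put $\tilde w=w+\sum_ia_iw_i$ and $F=\mathcal S\tilde w$. The equations $F^{(i)}(0)=0$, for $1\le i\le2m-1$, form a linear system in $a$. Its matrix is $I+O(\varepsilon)$ and its right side is $O(\varepsilon)$. For small $\varepsilon$ it has a solution $a=O(\varepsilon)$. Then $\tilde w\ge0$ and $\|F-w\|_*=O(\varepsilon)$.

For small $\varepsilon$, $F^{(2m)}<0$ on $[-\frac12,\frac12]$, so Taylor's theorem gives $F(u)<F(0)$ for $0<|u|\le\frac12$. The same inequality holds for $|u|\ge\frac12$ by uniform closeness to $w$. Thus $F$ has a unique maximum, at zero, of order exactly $2m$.

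**Step 3. Realize the profile by tasks.** Let $\alpha_j=c_j\tilde w(y_j)\ge0$. Rescale these numbers to sum to one, which only rescales $F$. Take
$$
H=\bigoplus_j\lambda_jH_0,\qquad v_0=\bigoplus_j\sqrt{\alpha_j}\,e_2 .
$$
This path is analytic and has constant rank. It satisfies
$$
f(\tau)=\sum_j\alpha_jf_0(\lambda_j\tau)=F(\eta\log\tau),\qquad \beta(\tau)=\sum_j\alpha_j\beta_0(\lambda_j\tau).
$$
So $f$ has a unique maximum, at $\tau=1$, of order $2m$.

If $\beta'(1)=0$, choose a block with $\alpha_j>0$ and replace it by $\lambda_j\varphi'(t)H_0(\varphi(t))$, where $\varphi(t)=(t+t^2)/2$. This time change preserves analyticity, rank and $x_\tau(1)$, so it preserves $f$. Since $\varphi'(1)=3/2$, it adds $\frac12\alpha_j\lambda_j\beta_0'(\lambda_j)\ne0$ to $\beta'(1)$. We may therefore assume $\beta'(1)\ne0$.

**Step 4. Bound the gain from retuning.** By Cauchy's estimate, (13) may be differentiated. For large $N$, and small $u$ with the sign of $\beta'(1)$,
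$$
f_N(1+u)-f_N(1)\ge\frac{|\beta'(1)|\,|u|}{2N}-Cu^{2m}.
$$
Take $|u|=c'N^{-1/(2m-1)}$ with $c'$ small. The right side is then a positive multiple of $N^{-2m/(2m-1)}$, which proves the claim for $\tau=1$. For any other fixed $\tau$, the loss tends to $f(1)-f(\tau)>0$. ∎

## Appendix B. Related Work

The closest result is Theorem 2 of Xu and Harish (2026), which Section 3.2 compares with ours. We know of no earlier extension of it to rough, random or rank-changing paths, and of no earlier power rate for the loss of a fixed budget.

The limit $\tau\to\infty$ is an adiabatic limit for a contracting evolution. Avron et al. (2012) give expansions for smooth generators with a spectral gap. Their Theorem 11 dispenses with the gap when the generator and the kernel projector are $C^1$. For such paths, with the projector matching the kernel almost everywhere, it already gives $\mathcal P_\tau\to0$. Lemma 2 needs only bounded variation and controls the joint limit in $N$ and $s$, which is what the optimization over $s$ requires.

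The equation $dz=dP\,z$ describes a damped stochastic parallel transport, and we do not claim this object as new. Misumi (2026) obtains transport restricted to a subbundle as a weak limit of penalized transports along Markov processes. Our argument needs two further facts: almost sure convergence that is uniform over discretizations, and the overshoot of the limit in Lemma 4.

In continual linear regression, Evron et al. (2022) analyze exact fitting as a product of projections. Karpel et al. (2026) and Karpel and Soudry (2026) optimize the regularization strength and the step size. The latter find an optimal step size of order $(\log N)/N$ for $N$ tasks. Their tasks have independent high-dimensional designs, and the optimum balances learning against label noise and teacher variation. Here the losses are noiseless, and the optimum is determined by the motion of a single task path.
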